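\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}\newcommand{\mL}{\mathbf{L}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}\newcommand{\Jt}{\widetilde{\mathbf{J}}}
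\newcommand{\mSigma}{\bm{\Sigma}}\newcommand{\mGamma}{\bm{\Gamma}}\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\mOmega}{\bm{\Omega}}\newcommand{\mTheta}{\bm{\Theta}}\newcommand{\mXi}{\bm{\Xi}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vbeta}{\bm{\beta}}\newcommand{\vzero}{\mathbf{0}}
\newcommand{\setF}{\mathcal{F}}\newcommand{\setI}{\mathcal{I}}\newcommand{\setS}{\mathcal{S}}
\newcommand{\setV}{\mathcal{V}}\newcommand{\setW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}\newcommand{\reals}{\mathbb{R}}\newcommand{\normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\res}{res}

\title{Gaussian after the fit: Randomized diagonal estimation\\ for data-dependent Jacobians}
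\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized approximate leave-one-out (RandALO) estimates the diagonal of a model's Jacobian from a few random probes and treats the errors as independent Gaussians. The theorem behind this noise model covers generalized ridge regression with a fixed penalty, and so excludes the lasso and logistic regression, whose Jacobians depend on the fit. We prove a joint central limit theorem that holds simultaneously over a whole family of Jacobians, so that the labels, active set and tuning parameters may depend on the design arbitrarily. For elliptical designs with $n$ samples and only two moments, it holds at almost every coordinate whenever the family has metric entropy $o(n^2)$, and this threshold is sharp. Common model classes have entropy $O(n\log n)$. For sub-exponential designs we obtain Berry--Esseen rates and a bound on the number of exceptional coordinates that is optimal up to logarithms.
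\end{abstract}

\section{Introduction}

Tuning a model requires a risk estimate for every candidate, and in high dimensions the accurate estimates are the costly ones. Approximate leave-one-out (ALO) cross-validation \citep{rad2020} avoids refitting, but it needs the diagonal of an $n\times n$ Jacobian. The RandALO method of \citet{nobel2024} estimates this diagonal from a constant number of random Jacobian--vector products and then corrects for the resulting noise. Its corrections are derived from a model in which the noise is Gaussian and independent across coordinates. Their Theorem~1 supports this model for the squared loss with a fixed quadratic penalty and elliptical sub-exponential data: each fixed coordinate of the error is asymptotically normal, and each fixed pair is asymptotically uncorrelated.

Two gaps separate that theorem from the use made of it. The first, which its authors point out, is that the curvature of the objective generally depends on the fitted coefficients. The lasso Jacobian involves the active set, and the logistic Jacobian involves fitted weights. Both depend on every row of the design, so deleting a row no longer produces a matrix independent of that row. The second is that zero correlation is much weaker than independence, and it is independence that justifies averaging nonlinear functions of the errors.

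In this work we address both gaps. We do not track how the fit responds to the deletion of a sample. We show that a single event, depending only on the design, controls all well-conditioned Jacobians that the model class can produce. The price is a set of exceptional coordinates, and we determine how large this set can be.

\paragraph{Contributions.} Our results are the following.
\begin{enumerate}
\item We prove joint asymptotic normality, with independent coordinates and an explicit variance, uniformly over families of data-dependent Jacobians (Theorem~\ref{thm:main}). Finite variance of the design suffices for almost every coordinate.
\item Specialized to a single Jacobian, the result contains Theorem~1 of \citet{nobel2024}. It adds a rate of $n^{-1/2}$ up to logarithms and asymptotic independence of any $n^{2/7-\varepsilon}$ coordinates (Corollary~\ref{cor:ridge}).
\item We verify the hypotheses for convex losses with elastic net, group and other strongly convex penalties, and we treat the lasso with no conditioning assumption (Section~\ref{sec:entropy}). No model for the labels is needed.
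\item We show that a family of entropy $D$ can have order $D/n$ non-Gaussian coordinates, matching our upper bound (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related work}

The diagonal estimator is due to \citet{bekas2007}. Tail bounds for a given matrix were proved by \citet{baston2022}, \citet{hallman2023} and \citet{dharangutte2023}. To our knowledge, the theorem of \citet{nobel2024} is the only earlier description of its limiting distribution for regression Jacobians.

The diagonal of a fitted Jacobian has been studied as part of the analysis of exact ALO, for smooth problems \citep{rad2020,xu2021} and for non-smooth ones \citep{auddy2024,lin2026}. Closest to us, \citet{bellec2025} proves for Gaussian designs, under regression or single-index models, the approximation of the diagonal that forms the last term of \eqref{eq:defect} below. He allows every strongly convex penalty, which we do not, and a sequel treats general convex penalties \citep{bellec2026}. He also observes that with the squared loss, Gaussian design and Gaussian noise, the Jacobian is rotationally invariant; a central limit theorem could be deduced from this in that special case. Our results control the off-diagonal entries for non-Gaussian designs and arbitrary labels.

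For deterministic weights and penalties, entrywise resolvent estimates of the kind we need are familiar from local laws \citep{knowles2017,fan2026}, as are the block linearization and the row-deletion identities that we use. Spectral statistics concentrate at speed $n^2$ \citep{guionnet2000}. Combining this with a net is a known way to control Hessian spectra and resolvent traces at data-dependent points \citep{subag2021,perceptron2026}, and we borrow that idea. Concentration of non-convex matrix functions was studied by \citet{meckes2012}, \citet{louart2022} and \citet{brailovskaya2024}; our proof of \eqref{eq:conc} is in the spirit of the last of these. What we add is a uniform \emph{entrywise} estimate with the correct dependence on the entropy, which requires good conditioning only of the Hessian that is actually realized.

\section{Jacobians of fitted linear models}
\label{sec:setup}

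Let $\widehat\vbeta$ minimize $\sum_{i=1}^n \ell(y_i,\vx_i^\top\vbeta)+r(\vbeta)$ over $\reals^p$, and let $\mX$ have rows $\vx_i^\top$. For a subspace $\setV\subseteq\reals^p$ with real basis matrix $\mU$, write $\mS^{-1}_\setV=\mU(\mU^\top\mS\mU)^{-1}\mU^\top$. This does not depend on the basis, and is zero if $\setV=\{\vzero\}$. The Jacobian used by ALO has the form
\begin{equation}\label{eq:jac}
\Jt=\mX\mA\mX^\top\mH,\qquad \mA=(\mX^\top\mH\mX+\mG)^{-1}_\setV ,
\end{equation}
where $\mH=\diag(h_i)$ and $h_i=\ell''(y_i,\vx_i^\top\widehat\vbeta)$. For smooth $r$, we have $\setV=\reals^p$ and $\mG=\nabla^2r(\widehat\vbeta)$. For the non-smooth penalties in Theorem~2 of \citet{nobel2024}, $\setV$ consists of the directions that keep the non-differentiable terms at their kinks, and $\mG$ is the Hessian of the remaining terms. For the lasso, $\setV$ is spanned by the active coordinates and $\mG=\vzero$. We take \eqref{eq:jac} as the definition of $\Jt$. Since $\vzero\preceq\mH^{1/2}\mX\mA\mX^\top\mH^{1/2}\preceq\mI$, we always have $\tilde J_{ii}\in[0,1]$.

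Throughout, $\kappa\ge1$ is a constant, $n\ge3$, $p\le\kappa n$, and
\[
\mX=\mT^{1/2}\mZ\mSigma^{1/2}.
\]
Here $\mT=\diag(t_i)\succ\vzero$ and $\mSigma\succ\vzero$ are deterministic, and $\mZ$ has i.i.d.\ entries with mean zero and variance one. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and, where it appears, the tail exponent $\alpha$. Unmarked norms are Euclidean or operator norms.

A \emph{configuration} is a triple $\theta=(\mH,\setV,\mG)$ with $0\le h_i\le\kappa$ and $\mG\succeq\vzero$. It is \emph{regular} for $\mX$ if
\begin{equation}\label{eq:regular}
\mX^\top\mH\mX+\mG\succeq\kappa^{-1}(\mX^\top\mX+n\mSigma)\quad\text{as quadratic forms on }\setV .
\end{equation}
To measure the size of a family $\setF$ of configurations, put
\[
\mQ=n\mSigma^{1/2}(\mG+n\mSigma)^{-1}_\setV\mSigma^{1/2},\qquad
\dist(\theta,\theta')=\|\mH-\mH'\|+\|\mQ-\mQ'\| ,
\]
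and note that $\vzero\preceq\mQ\preceq\mI$. The \emph{entropy} $D$ of $\setF$ is the logarithm of the least number of sets of diameter at most $n^{-2}$ that cover $\setF$. In particular $D\le\log|\setF|$.

We will use one elementary fact repeatedly. If $\mS_\setV^{-1}$ exists and $\mPi_{\setV^\perp}$ is the orthogonal projection onto $\setV^\perp$, block inversion gives
\begin{equation}\label{eq:limit}
(\mS+a\mPi_{\setV^\perp})^{-1}\to\mS^{-1}_\setV\qquad(a\to\infty).
\end{equation}
Thus identities, and bounds that are uniform in $\mG$, need only be proved for $\setV=\reals^p$.

\section{Randomized diagonal estimation after fitting}

Let $\vw_1,\dots,\vw_m$ be independent Rademacher vectors, drawn independently of the data and the fit. The estimator of \citet{bekas2007} is $\bm\mu=\frac1m\sum_{a=1}^m(\Jt\vw_a)\odot\vw_a$. Define
\[
\eta=\tr[\mSigma\mA],\qquad \nu=\tr[\mSigma\mA\mX^\top\mH^2\mX\mA],\qquad
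s_i=\frac{\sqrt{t_i\nu}}{1+h_it_i\eta},\qquad \zeta_i=\frac{\sqrt m\,(\mu_i-\tilde J_{ii})}{s_i}.
\]
For $\mH=\mI$ and $\setV=\reals^p$ this is the normalization of \citet{nobel2024}. For nonempty $\setI\subseteq[n]$, we measure the distance from independent standard normals by
\[
\Delta_\setI=\sup_{m\ge1}\ \sup_{\mathcal C\text{ convex}}
\Big|\Pr\nolimits_{\vw}\big((\zeta_i)_{i\in\setI}\in\mathcal C\big)-\normal(\vzero,\mI)(\mathcal C)\Big| ,
\]
where the probability is over the probes alone. We set $\Delta_\setI=1$ if $\nu=0$. Finally, with $\mP=\mI-\Jt$, the \emph{defect} of coordinate $i$ is
\begin{equation}\label{eq:defect}
\delta_i=\max\bigg\{\max_{j\ne i}|\tilde J_{ij}|,\ \max_{j\ne i}|(\mP\mP^\top)_{ij}|,\
\Big|\sum_{j\ne i}\tilde J_{ij}^2-s_i^2\Big|,\ \Big|\tilde J_{ii}-\frac{h_it_i\eta}{1+h_it_i\eta}\Big|\bigg\}.
\end{equation}
Its four terms govern normality, independence, the variance and the mean, respectively.

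\begin{theorem}\label{thm:main}
Let $\setF$ be a deterministic family of configurations with entropy $D$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ such that, for every $\mX$, every regular $\theta$ with $\nu>0$, and every $\setI$,
\[
\Delta_\setI\le C_0\,|\setI|^{7/4}\,\frac{\max_{i\in\setI}\delta_i}{\min\{1,\min_{i\in\setI}s_i^2\}} .
\]
\item[(b)] Suppose that $t_i\le\kappa$ and $\E\exp(|Z_{ij}/\kappa|^\alpha)\le2$ for some $\alpha>0$. With probability at least $1-Cn^{-2}$, simultaneously for all regular $\theta\in\setF$ and all $\setI\subseteq[n]$,
\begin{equation}\label{eq:main}
\sum_{i\in\setI}\delta_i^2\le C(\log n)^{8/\alpha}\,\frac{|\setI|\log n+D}{n}.
\end{equation}
If instead $|Z_{ij}|\le\kappa$, the same holds without the factor $(\log n)^{8/\alpha}$.
\item[(c)] Suppose only that the law of $Z_{ij}$ does not depend on $n$, and that the $t_i$ are uniformly integrable:
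$\lim_{\Lambda\to\infty}\limsup_n\frac1n\sum_it_i\ind\{t_i>\Lambda\}=0$.
If $D=o(n^2)$, then
\[
\sup_{\theta\in\setF\text{ regular}}\ \frac1n\sum_{i=1}^n\min\{\delta_i,1\}\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) is a multivariate Berry--Esseen bound applied conditionally on the probe entries in $\setI$. For the rest, add $z(\mX^\top\mX+n\mSigma)$ to the Hessian, with $z$ complex. All ingredients of \eqref{eq:defect} become linear functions of one resolvent, which is bounded for every design and every configuration. The Euclidean norm of the associated errors over $\setI$ has mean of order $\sqrt{|\setI|\log n/n}$. Its fluctuations are sub-Gaussian of order $n^{-1/2}$ \emph{whatever the size of $\setI$}, so a union bound over $e^D$ configurations costs only $\sqrt{D/n}$. For a regular configuration, Cauchy's formula carries the estimate back to $z=0$ at the cost of a constant factor. Heavy tails are removed by truncation. The complete proof is in Appendix~\ref{sec:proof}.
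\end{proof}

The scales $s_i$ in part (a) are of order one as soon as $t_i$ is of order one and the model has order $n$ degrees of freedom. Indeed, \eqref{eq:regular} and the Cauchy--Schwarz inequality for $\tr\Jt=\tr[(\mX\mSigma^{-1/2})(\mSigma^{1/2}\mA\mX^\top\mH)]$ give
\begin{equation}\label{eq:nondeg}
\eta\le\kappa^2,\qquad \nu\ge(\tr\Jt)^2/\|\mT^{1/2}\mZ\|_F^2 .
\end{equation}
The following corollary has the hypotheses of Theorem~1 of \citet{nobel2024}.

\begin{corollary}\label{cor:ridge}
In the setting of Theorem~\ref{thm:main}(b), let $p\ge n/\kappa$, $t_i\ge1/\kappa$, $\mH=\mI$ and $\setV=\reals^p$, and let $\mG$ be deterministic with $n\mSigma/\kappa\preceq\mG\preceq\kappa n\mSigma$. With probability at least $1-Cn^{-2}$,
\[
\Delta_\setI\le C|\setI|^{7/4}(\log n)^{1/2+4/\alpha}n^{-1/2}\quad\text{for all }\setI .
\]
\end{corollary}
\begin{proof}
The configuration is always regular and $D=0$, so \eqref{eq:main} gives $\max_i\delta_i\le C(\log n)^{1/2+4/\alpha}n^{-1/2}$. By Chebyshev's inequality, $\|\mT^{1/2}\mZ\|_F^2\le Cn^2$ with probability at least $1-Cn^{-2}$. Then $\eta\ge p^2/\tr[\mSigma^{-1}(\mX^\top\mX+\mG)]\ge c$. The last term of \eqref{eq:defect} now gives $\tr\Jt\ge cn$ for large $n$, and \eqref{eq:nondeg} gives $s_i\ge c$. Apply part (a).
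\end{proof}

The Borel--Cantelli lemma turns this into almost sure convergence. The covariance of $\mu_i$ and $\mu_j$ equals $\tilde J_{ij}\tilde J_{ji}/m$, whose modulus is at most $\delta_i\delta_j$. Both conclusions of the earlier theorem therefore follow.

For a general family, apply \eqref{eq:main} to $\setI=\{i:\delta_i>\varepsilon\}$. For bounded entries and $\varepsilon\ge C\sqrt{\log n/n}$ this yields
\begin{equation}\label{eq:count}
\#\{i:\delta_i>\varepsilon\}\le\frac{CD}{n\varepsilon^2}.
\end{equation}
So every defect is small if $D=o(n)$, and almost every defect is small if $D=o(n^2)$. Section~\ref{sec:lower} shows that neither threshold can be raised. We first explain why a few exceptional coordinates do little harm.

\subsection{Living with exceptions: Exchangeable data}

When the samples are treated symmetrically, a prescribed coordinate is unlikely to be exceptional.

\begin{corollary}
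Let the law of $Z_{ij}$ be fixed, let $t_1,t_2,\dots$ be i.i.d., positive, integrable and independent of $\mZ$, and let the triples $(t_i,\vx_i,y_i)$ be exchangeable. Suppose that the fitted configuration lies in a deterministic family with $D=o(n^2)$, and that permuting the samples permutes the $h_i$ and leaves $(\setV,\mG)$ unchanged. If, with probability tending to one, it is regular and $\tr\Jt\ge n/\kappa$, then $\Delta_\setI\to0$ in probability for every fixed finite $\setI$.
\end{corollary}
\begin{proof}
Set $\delta_i=1$ when the configuration is not regular. By the strong law of large numbers, Theorem~\ref{thm:main}(c) applies conditionally on $(t_i)$. By exchangeability,
$\E\min\{\delta_i,1\}=\E\frac1n\sum_j\min\{\delta_j,1\}\to0$.
Since $\E\|\mT^{1/2}\mZ\|_F^2=np\,\E t_1$, \eqref{eq:nondeg} shows that $1/s_i$ is bounded in probability. Apply part (a).
\end{proof}

\subsection{Living with exceptions: Risk averages}

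A plug-in risk estimate is an average of data-dependent functions $f_i(\mu_i)$. For functions of bounded variation, such as the misclassification error of the ALO prediction, the Gaussian noise model predicts this average correctly.

\begin{corollary}
Let $f_1,\dots,f_n\colon\reals\to\reals$ have total variation at most one. They may depend on the data but not on the probes. With $g\sim\normal(0,1)$, for every $m$,
\[
\E_\vw\bigg[\Big(\frac1n\sum_{i}f_i(\mu_i)-\frac1n\sum_{i}\E_gf_i\big(\tilde J_{ii}+s_ig/\sqrt m\big)\Big)^2\bigg]
\le\frac1n+\frac3{n^2}\sum_{i\ne j}\Delta_{\{i,j\}} .
\]
\end{corollary}
\begin{proof}
Up to an additive constant, each $f_i$ is a signed mixture of indicators of half-lines, of total mass at most one. By convexity it suffices to treat such indicators. Expand the square. Each diagonal term is at most one. Each off-diagonal term has the form $\E(\ind_A-a)(\ind_B-b)$, where $\Pr(A\cap B)$, $\Pr(A)$ and $\Pr(B)$ are within $\Delta_{\{i,j\}}$ of $ab$, $a$ and $b$. It is therefore at most $3\Delta_{\{i,j\}}$.
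\end{proof}

Under Theorem~\ref{thm:main}(c), the right side tends to zero whenever all but $o(n)$ of the $s_i$ are bounded below.

\section{Computing the entropy of a model class}
\label{sec:entropy}

A fit in the proportional regime has $O(n)$ free parameters, so one expects its entropy to lie far below $n^2$. We confirm this for common penalties.

\begin{theorem}\label{thm:entropy}
Let $\setF$ consist of all configurations in which $\mH$ is arbitrary and $(\setV,\mG)$ arises, at any point $\vbeta$, from a penalty in one of the following classes:
\begin{enumerate}
\item[(i)] $\lambda_1\|\mL\vbeta\|_1+\frac{\lambda_2}2\|\vbeta\|^2$, for a fixed $\mL$ with at most $\kappa n$ rows and all $\lambda_1,\lambda_2\ge0$;
\item[(ii)] all separable convex penalties, or all weighted group lasso penalties with fixed disjoint groups plus any ridge term;
\item[(iii)] a fixed convex penalty whose Hessian is $n^\kappa$-Lipschitz on the ball $\|\vbeta\|\le n^\kappa$, with $\vbeta$ in that ball.
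\end{enumerate}
In (ii) and (iii), assume that the eigenvalues of $\mSigma$ lie in $[n^{-\kappa},n^\kappa]$. Then $D\le Cn\log n$.
\end{theorem}
\begin{proof}
A grid covers the matrices $\mH$ by $(2\kappa n^2+1)^n$ sets of diameter $n^{-2}/2$. It remains to cover the matrices $\mQ$ at the same scale.

In (i) there are at most $2^{\kappa n}$ subspaces. For each of them, $\mQ$ decreases in the semidefinite order as $\lambda_2$ grows, so $\|\mQ-\mQ'\|\le|\tr\mQ-\tr\mQ'|$. Since $\tr\mQ\in[0,p]$, we need at most $2pn^2+1$ sets for each subspace.

For (ii) and (iii), put $\mQ_0=(\mI+\mG/n)^{-1}_\setV$. When $\setV=\setV'=\reals^p$,
\[
\mQ-\mQ'=\mSigma^{1/2}(\mG/n+\mSigma)^{-1}\mQ_0^{-1}(\mQ_0-\mQ_0')(\mQ_0')^{-1}(\mG'/n+\mSigma)^{-1}\mSigma^{1/2},
\]
and $(\mG/n+\mSigma)^{-1}\mQ_0^{-1}=\mI+(\mG/n+\mSigma)^{-1}(\mI-\mSigma)$ has norm at most $2n^{2\kappa}$. By \eqref{eq:limit}, $\|\mQ-\mQ'\|\le4n^{5\kappa}\|\mQ_0-\mQ_0'\|$ in general. So it is enough to cover the $\mQ_0$ at a polynomially small scale $\varepsilon$.

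For separable penalties, $\mQ_0$ is diagonal with entries in $[0,1]$. For the group lasso it is block diagonal and vanishes on inactive groups. On an active group, $\mG$ has the form $a(\mI-\vu\vu^\top)+\lambda_2\mI$ with $a\ge0$ and $\|\vu\|=1$. Every block of $\mQ_0$ is therefore $b\mI+\vv\vv^\top$ with $b\in[0,1]$ and $\|\vv\|\le1$. In both cases $(C/\varepsilon)^{2p}$ sets suffice. In (iii), use $\|\mQ_0-\mQ_0'\|\le\|\mG-\mG'\|/n$ and a net of the ball.
\end{proof}

A ridge term of the usual size supplies regularity. The next corollary covers, for example, logistic regression with a ridge or elastic net penalty.

\begin{corollary}
Let the law of $Z_{ij}$ be fixed. Consider all fits with $0\le\ell''\le\kappa$, a penalty as in Theorem~\ref{thm:entropy}, and $\mG\succeq n\mSigma/\kappa$. Under the design assumptions of Theorem~\ref{thm:main}(b), with probability tending to one,
\[
\sum_{i=1}^n\delta_i^2\le C(\log n)^{1+8/\alpha}
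\]
simultaneously for all such fits and all label vectors. Under the design assumptions of Theorem~\ref{thm:main}(c), its conclusion holds uniformly over all such fits with $\ell''\ge1/\kappa$.
\end{corollary}
\begin{proof}
If $\ell''\ge1/\kappa$, then \eqref{eq:regular} holds for every $\mX$. In general it holds with $\kappa$ replaced by $\kappa(1+\|\mT^{1/2}\mZ\|^2/n)$. In the setting of (b), this is at most a constant with probability tending to one, by Lemma~\ref{lem:baiyin} applied after padding $\mZ$ to $\lceil2\kappa n\rceil$ columns. Now combine Theorems~\ref{thm:main} and~\ref{thm:entropy}.
\end{proof}

For the lasso and the generalized lasso with squared loss, $\Jt$ is the orthogonal projection onto $\mX\setV$, and $\mu_i$ has variance exactly $\tilde J_{ii}(1-\tilde J_{ii})/m$. Here regularity can be dropped altogether. The conditions below hold almost surely for the scales of a multivariate $t$ design with finite variance.

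\begin{corollary}\label{cor:lasso}
Under the design assumptions of Theorem~\ref{thm:main}(c), suppose that the empirical distribution of the $t_i$ converges weakly to a probability law on $(0,\infty)$. Fix $\varepsilon\in(0,1/2)$ and a deterministic collection of $e^{o(n^2)}$ subspaces, such as all coordinate subspaces. Let $\Jt$ be the orthogonal projection onto $\mX\setV$. Uniformly over all $\setV$ in the collection with $\varepsilon n\le\tr\Jt\le(1-\varepsilon)n$,
\[
\frac1n\sum_{i=1}^n\sup_{m,x}\Big|\Pr\nolimits_\vw\Big(\sqrt m(\mu_i-\tilde J_{ii})\le x\sqrt{\tilde J_{ii}(1-\tilde J_{ii})}\Big)-\Phi(x)\Big|\to0
\quad\text{in probability,}
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}
\begin{proof}
The increasing functions $\psi_n(x)=\frac1n\sum_it_ix/(1+t_ix)$ converge pointwise to a function $\psi$ with $\psi(0+)=0$ and $\psi(\infty)=1$. Choose $0<a<b$ with $\psi(a)<\varepsilon/2$ and $\psi(b)>1-\varepsilon$, and fix $0<\gamma\le\min\{1,\varepsilon/(2b)\}$.

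The configurations $(\mI,\setV,\gamma n\mSigma)$ are regular for every $\mX$, with constant $\max\{\kappa,1/\gamma\}$. Denote their quantities by $\mJ^\gamma$, $\eta_\gamma$ and $\delta_i^\gamma$. Let $\mU$ be a basis of $\setV$ with $n\mU^\top\mSigma\mU=\mI$, and let $\sigma_l$ be the eigenvalues of $\mU^\top\mX^\top\mX\mU$. Then $n\eta_\gamma=\sum_l(\sigma_l+\gamma)^{-1}$. The nonzero eigenvalues of $\Jt-\mJ^\gamma$ are the numbers $\gamma/(\sigma_l+\gamma)$ with $\sigma_l>0$. Hence
\begin{equation}\label{eq:ridgeless}
\|\Jt-\mJ^\gamma\|_F^2\le\tr(\Jt-\mJ^\gamma)\le n\gamma\eta_\gamma .
\end{equation}
The following statements hold uniformly in $\setV$, with probability tending to one. By Theorem~\ref{thm:main}(c), $\frac1n\tr\mJ^\gamma=\psi_n(\eta_\gamma)+o(1)$. Since $\tr\mJ^\gamma\le(1-\varepsilon)n$, we get $\eta_\gamma\le b$. Then \eqref{eq:ridgeless} gives $\tr\mJ^\gamma\ge\varepsilon n/2$, and so $\eta_\gamma\ge a$. Outside a fraction $b\sqrt\gamma+o(1)$ of the coordinates, both $\delta_i^\gamma$ and the norm of row $i$ of $\Jt-\mJ^\gamma$ are at most $\gamma^{1/4}$. For these $i$,
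\[
\max_{j\ne i}|\tilde J_{ij}|\le2\gamma^{1/4},\qquad \Big|\tilde J_{ii}-\frac{t_i\eta_\gamma}{1+t_i\eta_\gamma}\Big|\le2\gamma^{1/4}.
\]
If also $t_i\in[1/\tau,\tau]$ and $\gamma$ is small enough, then $\tilde J_{ii}(1-\tilde J_{ii})\ge c_\tau>0$, with $c_\tau$ independent of $\gamma$. Lemma~\ref{lem:be} in dimension one bounds the $i$th summand by $C\gamma^{1/4}/\sqrt{c_\tau}$. Let $n\to\infty$, then $\gamma\to0$, then $\tau\to\infty$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Exceptional coordinates do occur, and no other centering or scaling repairs them. One large off-diagonal entry is enough to destroy normality.

\begin{lemma}\label{lem:nonnormal}
If $\|\Jt\|\le1$ and $|\tilde J_{ij}|\ge b>0$ for some $j\ne i$, then the Kolmogorov distance from the law of $\mu_i$ to every normal law is at least a positive constant depending only on $b$ and $m$.
\end{lemma}
\begin{proof}
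After standardization, $\mu_i$ is a sum $\sum_la_l\epsilon_l$ of independent signs with $\sum_la_l^2=1$ and $\max_l|a_l|\ge b/\sqrt m$. Such sums are uniformly sub-Gaussian, with fourth moment $3-2\sum_la_l^4\le3-2b^4/m^2$. Suppose the distance tended to zero along a sequence. A subsequence would converge weakly, with all moments, to a law of mean zero and variance one. As a weak limit of normal laws this law would be normal, which contradicts the bound on the fourth moment.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mX=\mZ$ have Rademacher entries, with $p=4n$. For each even $k\le n$ there is a deterministic family of configurations $(\mI,\reals^p,\mG)$, all with $n\mI\preceq\mG\preceq4500\,n\mI$, whose entropy is at most $3kn$ and which has the following property. With probability tending to one, uniformly in $k$, some member satisfies
\[
\max_{j\ne i}|\tilde J_{ij}|\ge1/22500\qquad\text{for all }i\le k .
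\]
\end{theorem}
\begin{proof}
Let $\mY=\mZ/\sqrt n$, and let $\mY_k$ consist of its first $k$ rows. Let $\mPi$ be the permutation matrix of a fixed-point-free involution $\pi$ of $[k]$. Put $\mE=\mY_k^\dagger\mPi(\mY_k^\dagger)^\top$ if this matrix has norm at most $2$, and $\mE=\vzero$ otherwise. With $\gamma=1/2250$, define
\[
\mG=(n/\gamma)(\mI+\mE/4)^{-1}.
\]
As $\mY_k$ takes $2^{kp}$ values, these matrices form a family with $D\le kp\log2\le3kn$.

By Lemma~\ref{lem:baiyin} and Hoeffding's inequality, with probability tending to one $\mY\mY^\top$ has its eigenvalues in $[1/2,10]$ and its off-diagonal entries in $[-1/20,1/20]$. On this event $\|\mY_k^\dagger\|^2\le2$ and $\mY_k\mE\mY_k^\top=\mPi$. So $\mK=\gamma\mY(\mI+\mE/4)\mY^\top$ satisfies $\|\mK\|\le15\gamma$ and $K_{i\pi(i)}\ge\gamma/5$ for $i\le k$. Since $\Jt=\mK(\mI+\mK)^{-1}$, we have $\|\Jt-\mK\|\le225\gamma^2=\gamma/10$. Thus $\tilde J_{i\pi(i)}\ge\gamma/10$.
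\end{proof}

These configurations are all regular, and Lemma~\ref{lem:nonnormal} applies to each $i\le k$. The order $D/n$ in \eqref{eq:count} is therefore attained for $6n\le D\le3n^2$. For fixed $m$, entropy $6n$ can make two coordinates non-Gaussian, and entropy $3n^2$ can make all of them non-Gaussian when $n$ is even.

Exceptions also occur for the lasso when the labels are unrestricted. Take a Rademacher design with $p=\lfloor n/2\rfloor$, let $\setS=\{l:X_{1l}=X_{2l}\}$, and let $\vbeta$ be the indicator vector of $\setS$. With probability tending to one, $\mX$ has full column rank, $\|\mX\|^2\le3n$ and $|\setS|\ge n/5$. For $\vy=\mX\vbeta+\mX(\mX^\top\mX)^{-1}\vbeta$, the optimality conditions show that $\vbeta$ is the unique minimizer of $\frac12\|\vy-\mX\vb\|^2+\|\vb\|_1$. The first two rows of $\mX$ agree on the active set, so $\tilde J_{12}=\tilde J_{11}\ge|\setS|/\|\mX\|^2\ge1/15$.

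\section{Discussion}

The Gaussian noise model behind RandALO remains valid when the Jacobian depends on the fit. The reason is a count: spoiling one coordinate costs order $n$ in entropy, while the usual model classes have only $O(n\log n)$ in total. For sub-exponential designs this leaves polylogarithmically many exceptional coordinates, whatever the labels.

Several questions remain. Our results concern the randomization error. They do not address the accuracy of exact ALO, or the bias left by the extrapolation step for unbounded risk functions. We have not optimized the exponent $7/4$ or the logarithmic factors. We removed the regularity condition only for projections, and it would be useful to do the same for the logistic lasso. Finally, the concentration argument uses independence of the entries of $\mZ$, so categorical and kernel features are not covered.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
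\label{sec:proof}

We rely on three published results. The third is used only in Sections~\ref{sec:entropy} and~\ref{sec:lower}.

\begin{lemma}[\citealp{bentkus2005}; Theorem 1.1, \citealp{raic2019}]\label{lem:be}
Let $\bm\xi_l$ be independent centered vectors in $\reals^k$ whose sum has covariance $\mI$. For every measurable convex set $\mathcal C$,
\[
\Big|\Pr\Big(\sum_l\bm\xi_l\in\mathcal C\Big)-\normal(\vzero,\mI)(\mathcal C)\Big|\le(42k^{1/4}+16)\sum_l\E\|\bm\xi_l\|^3 .
\]
\end{lemma}

\begin{lemma}[Theorem 6.7, \citealp{blm2013}]\label{lem:blm}
Let $W$ be a function of independent variables, and let $W_l$ be its infimum over the $l$th variable. If $\sum_l(W-W_l)^2\le v$ almost surely, then $\Pr(W-\E W>x)\le e^{-x^2/(2v)}$ for all $x>0$.
\end{lemma}

\begin{lemma}[\citealp{baiyin1993}]\label{lem:baiyin}
Let an $a\times b$ matrix have i.i.d.\ entries from a fixed law with mean zero, variance one and finite fourth moment. If $a,b\to\infty$ with $a/b\to y\in(0,1)$, its extreme singular values, divided by $\sqrt b$, converge in probability to $1\pm\sqrt y$.
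\end{lemma}

\subsection{From defects to joint normality}

\begin{proof}[Proof of part (a)]
Put $k=|\setI|$, $\delta=\max_\setI\delta_i$ and $\varepsilon=\delta/\min\{1,\min_\setI s_i^2\}$. Since $\Delta_\setI\le1$, we may assume $k\varepsilon\le1/8$. Writing $w_{al}$ for entry $l$ of $\vw_a$, we have
\[
(\zeta_i)_{i\in\setI}=\vb+\sum_{a=1}^m\sum_{l\notin\setI}w_{al}\vv_{al},\qquad
\vv_{al}=\Big(\frac{w_{ai}\tilde J_{il}}{s_i\sqrt m}\Big)_{i\in\setI},\qquad
b_i=\sum_{a=1}^m\sum_{l\in\setI\setminus\{i\}}\frac{w_{ai}\tilde J_{il}w_{al}}{s_i\sqrt m}.
\]
Here $\|\vv_{al}\|\le\sqrt k\,\varepsilon$ and $\E\|\vb\|^2\le k^2\varepsilon^2$.

Condition on the $w_{ai}$ with $i\in\setI$, and let $\mOmega=\sum_{a,l}\vv_{al}\vv_{al}^\top$ be the conditional covariance. Then $|\Omega_{ii}-1|\le(\delta+k\delta^2)/s_i^2\le2\varepsilon$. For $i\ne j$ in $\setI$, since $P_{ii},P_{jj}\in[0,1]$,
\[
s_is_j|\Omega_{ij}|\le\Big|(\mP\mP^\top)_{ij}-\sum_{l\in\setI}P_{il}P_{jl}\Big|\le3\delta+k\delta^2\le4\delta .
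\]
Thus $\|\mOmega-\mI\|_F\le4k\varepsilon\le1/2$. Because $\sum_{a,l}\|\mOmega^{-1/2}\vv_{al}\|^2=k$, we get $\sum_{a,l}\|\mOmega^{-1/2}\vv_{al}\|^3\le\sqrt2\,k^{3/2}\varepsilon$. By Lemma~\ref{lem:be}, the conditional law is within an absolute multiple of $k^{7/4}\varepsilon$ of $\normal(\vb,\mOmega)$ on convex sets.

Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the relative entropy of $\normal(\vb,\mOmega)$ with respect to $\normal(\vzero,\mI)$ is at most $\frac12(\|\vb\|^2+\|\mOmega-\mI\|_F^2)$. By Pinsker's inequality, their total variation distance is at most $\|\vb\|+4k\varepsilon$. Averaging over the conditioning completes the proof.
\end{proof}

\subsection{A resolvent that is bounded for every design}

Put $\mY=\mT^{1/2}\mZ/\sqrt n$, $\mGamma=\mSigma^{-1/2}\mG\mSigma^{-1/2}/n$ and $\setW=\mSigma^{1/2}\setV$. Then $\mQ=(\mI+\mGamma)^{-1}_\setW$, and regularity reads $\mY^\top\mH\mY+\mGamma\succeq\kappa^{-1}(\mY^\top\mY+\mI)$ on $\setW$. In this subsection $\mY$ may be any real $n\times p$ matrix.

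Let $\rho=1/(2\kappa)$. For complex $z$ with $|z|=\rho$ and $z\ne-\rho$, let $d$ be the distance from $z$ to $(-\infty,0]$. With $\mH_z=\mH+z\mI$, define
\[
\mM=(\mY^\top\mH_z\mY+\mGamma+z\mI)^{-1}_\setW,\qquad \mB=\mM\mY^\top\mH_z,\qquad \mP=\mI-\mY\mB,
\]
\[
\mF=\mP\mP^\top,\qquad\eta=\tfrac1n\tr\mM,\qquad\nu=\tfrac1n\tr[\mB\mB^\top].
\]
Transposes are taken without conjugation, so $\mM=\mM^\top$. At $z=0$, the formulas for $\mP$, $\eta$ and $\nu$ agree with the earlier definitions. With $\mPi=\diag(\mI_n,\vzero_p)$, set
\[
\mR_0=\begin{bmatrix}\mP&-\mY\mM\\ \mB&\mM\end{bmatrix},\qquad
\mR=\begin{bmatrix}\mR_0&\mR_0\mPi\mR_0^\top\\ \vzero&\mR_0^\top\end{bmatrix},\qquad\text{where}\quad
\mR_0\mPi\mR_0^\top=\begin{bmatrix}\mF&\mP\mB^\top\\ \mB\mP^\top&\mB\mB^\top\end{bmatrix}.
\]

\begin{lemma}\label{lem:det}
There is a constant $C_1\ge1$ depending only on $\kappa$ such that the following hold with $K=C_1d^{-2}$, for all $\mY,\mY'$ and all configurations, regular or not.
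\begin{enumerate}
\item[(i)] $\|\mR\|\le K$. If $\theta$ is regular for $\mY$, then $\mR$ is analytic on $|z|<1/\kappa$, and $\|\mR\|\le C$ at $z=0$.
\item[(ii)] $\mR(\mY')-\mR(\mY)=-\mR(\mY)\mE\mR(\mY')=-\mR(\mY')\mE\mR(\mY)$, where
\[
\mE=\diag(\mE_0,\mE_0^\top),\qquad \mE_0=\begin{bmatrix}\vzero&\mY'-\mY\\ -(\mY'-\mY)^\top\mH_z&\vzero\end{bmatrix}.
\]
\item[(iii)] $\|\mR(\mY,\theta)-\mR(\mY,\theta')\|\le CK^2(1+\|\mY\|)^2\dist(\theta,\theta')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mN$ be the matrix obtained by stacking $\mY$ on top of $\mI_p$. Choose a basis $\mU$ of $\setW$ such that $\mN\mU$ has orthonormal columns. Then
\[
\mN\mM\mN^\top=\mN\mU\big(\mU^\top(\mY^\top\mH\mY+\mGamma)\mU+z\mI\big)^{-1}(\mN\mU)^\top
\]
has norm at most $1/d$. Its blocks are $\mY\mM\mY^\top$, $\mY\mM$, $\mM\mY^\top$ and $\mM$, so $\|\mR_0\|\le C/d$. Regularity says that $\mU^\top(\mY^\top\mH\mY+\mGamma)\mU\succeq\mI/\kappa$. This proves (i).

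For the rest we may take the subspaces to be $\reals^p$, by \eqref{eq:limit}. Direct multiplication gives
\[
\mR_0^{-1}=\begin{bmatrix}\mI&\mY\\ -\mY^\top\mH_z&\mGamma+z\mI\end{bmatrix},\qquad
\mR^{-1}=\begin{bmatrix}\mR_0^{-1}&-\mPi\\ \vzero&(\mR_0^{-1})^\top\end{bmatrix},
\]
which proves (ii). For (iii), use $\mGamma'-\mGamma=\mQ^{-1}(\mQ-\mQ')(\mQ')^{-1}$ to write
\[
\mN(\mM-\mM')\mN^\top=\mN\mM\mY^\top(\mH'-\mH)\mY\mM'\mN^\top+(\mN\mM\mQ^{-1})(\mQ-\mQ')\big(\mN\mM'(\mQ')^{-1}\big)^\top .
\]
Since $\mM\mQ^{-1}=\mI+\mM((1-z)\mI-\mY^\top\mH_z\mY)$, we have $\|\mN\mM\mQ^{-1}\|\le C(1+\|\mY\|)/d$, and likewise for $\theta'$. Hence $\|\mR_0-\mR_0'\|\le Cd^{-2}(1+\|\mY\|)^2\dist(\theta,\theta')$, and (iii) follows.
\end{proof}

The quantities $\mP$, $\mF$, $\eta$ and $\nu$ are linear functions of four disjoint blocks of $\mR$. We define them for any complex matrix $\mS$ of the same size by reading the same blocks, and introduce the seminorm
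\[
\|\mS\|_\setI^2=\sum_{i\in\setI}\Big(\max_j|P_{ij}|^2+\max_j|F_{ij}|^2+|\eta|^2+|\nu|^2\Big)\le\kappa\|\mS\|_F^2 .
\]
The inequality uses $|\setI|\le n$ and $|\tr\mC|^2\le p\|\mC\|_F^2$ for $p\times p$ matrices $\mC$. The \emph{residuals} of $\mS$ at coordinate $i$ are the numbers
\begin{equation}\label{eq:res}
P_{ij}\ (j\ne i),\qquad F_{ij}\ (j\ne i),\qquad P_{ii}\big(1+(h_i+z)t_i\eta\big)-1,\qquad F_{ii}-P_{ii}^2(1+t_i\nu).
\end{equation}
Let $\res_i(\mS)$ be the largest of their moduli, and let $\res_\setI=(\sum_{i\in\setI}\res_i^2)^{1/2}$. Put $\tau=1+\max_\setI t_i$. The residuals are polynomials of degree at most three. So if $\|\mS\|,\|\mS'\|\le K$, each residual at $i\in\setI$ changes by at most $CK^2\tau\|\mS-\mS'\|_{\{i\}}$ between $\mS$ and $\mS'$. Consequently
\begin{equation}\label{eq:lip}
|\res_\setI(\mS)-\res_\setI(\mS')|\le CK^2\tau\|\mS-\mS'\|_\setI .
\end{equation}

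\subsection{A fixed configuration}

\begin{lemma}\label{lem:fixed}
Let $\mY$ have independent centered entries with $\E Y_{ik}^2=t_i/n\ge0$ and $|Y_{ik}|\le L/\sqrt n$, where $L\ge1$. For fixed $\theta$, $z$ and nonempty $\setI$, and every $q\ge1$,
\[
\big(\E\res_\setI(\mR)^q\big)^{1/q}\le CK^5L^4\sqrt{(|\setI|\log n+q)/n}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: concentration.} Let $f$ be a real convex function of complex matrices that is $1$-Lipschitz in the Frobenius norm. We claim that
\begin{equation}\label{eq:conc}
\Pr\big(f(\mR)-\E f(\mR)>x\big)\le e^{-x^2/(2v)},\qquad v=CK^6L^4/n .
\end{equation}
Given $\mY$, a subgradient of $f$ provides $\mTheta$ with $\|\mTheta\|_F\le1$ and $f(\mR)-f(\mS)\le\operatorname{Re}\tr[\mTheta(\mR-\mS)]$ for all $\mS$. Put $\mXi=\mR\mTheta\mR$, so that $\|\mXi\|_F\le K^2$.

Change only $Y_{ik}$, to any value in $[-L/\sqrt n,L/\sqrt n]$, and call the new resolvent $\mR'$. Two applications of Lemma~\ref{lem:det}(ii) give $\mR-\mR'=\mR\mE\mR-\mR\mE\mR'\mE\mR$. Therefore
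\[
f(\mR)-f(\mR')\le|\tr[\mXi\mE]|+|\tr[\mXi\mE\mR'\mE]| .
\]
With $N=n+p$, the matrix $\mE$ is supported on the positions $(i,n+k)$ and $(N+i,N+n+k)$ and their transposes, and its entries are at most $CL/\sqrt n$ in modulus. Let $a_{ik}$ be the Euclidean norm of the entries of $\mXi$ in these four positions. Let $b_{ik}$ be the Frobenius norm of the principal submatrix of $\mXi$ indexed by $\{i,n+k,N+i,N+n+k\}$. The matrix $\mE\mR'\mE$ is supported on the same submatrix. So, whatever the new value,
\[
f(\mR)-f(\mR')\le\frac{CL}{\sqrt n}\,a_{ik}+\frac{CKL^2}{n}\,b_{ik}.
\]
Each entry of $\mXi$ contributes to at most one $a_{ik}$ and to at most $\max\{n,p\}$ of the $b_{ik}$. Hence $\sum a_{ik}^2\le K^4$ and $\sum b_{ik}^2\le\kappa nK^4$. Lemma~\ref{lem:blm} now gives \eqref{eq:conc}.

Let $\overline\mR=\E\mR$, and note that $\|\overline\mR\|\le K$. Applied with both signs, \eqref{eq:conc} shows that the real and imaginary parts of $P_{ij}$, $F_{ij}$, $\eta$ and $\nu$ are sub-Gaussian about their means, with variance proxy $Cv$. Thus $\E\|\mR-\overline\mR\|_{\{i\}}^2\le Cv\log n$. Summing over $i\in\setI$, and applying \eqref{eq:conc} to $f(\mS)=\kappa^{-1/2}\|\mS-\overline\mR\|_\setI$, we obtain
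\begin{equation}\label{eq:moment}
\big(\E\|\mR-\overline\mR\|_\setI^q\big)^{1/q}\le CK^3L^2\sqrt{(|\setI|\log n+q)/n}.
\end{equation}

\emph{Step 2: each residual is small in mean.} Fix $i$, let $\vu^\top$ be row $i$ of $\mY$, and put $h=h_i+z$. A superscript $\circ$ marks quantities computed with this row set to zero; they are independent of $\vu$. We have
\[
\mM^\circ-\mM=h\mM\vu\vu^\top\mM^\circ=h\mM^\circ\vu\vu^\top\mM,\qquad P_{ii}=1-h\vu^\top\mM\vu ,
\]
and so $\vu^\top\mM=P_{ii}\vu^\top\mM^\circ$. Comparing entries, and using $\mB^\circ\ve_i=\vzero$, gives for $j\ne i$
\[
\ve_i^\top\mP=P_{ii}(\ve_i^\top-\vu^\top\mB^\circ),\qquad
\ve_j^\top\mP=\ve_j^\top\mP^\circ-h(\ve_j^\top\mY^\circ\mM^\circ\vu)\,\ve_i^\top\mP .
\]
Since $P^\circ_{ji}=0$, the residuals \eqref{eq:res} of $\mR$ are
\begin{align*}
P_{ij}&=-P_{ii}\,\vu^\top\mB^\circ\ve_j,\\
F_{ij}&=-P_{ii}\,\vu^\top\mB^\circ\mP^{\circ\top}\ve_j-hF_{ii}\,\ve_j^\top\mY^\circ\mM^\circ\vu,\\
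P_{ii}(1+ht_i\eta)-1&=hP_{ii}\,(t_i\eta-\vu^\top\mM^\circ\vu),\\
F_{ii}-P_{ii}^2(1+t_i\nu)&=P_{ii}^2\,(\vu^\top\mB^\circ\mB^{\circ\top}\vu-t_i\nu).
\end{align*}
Up to sign, the matrices $\mB^\circ$, $\mB^\circ\mP^{\circ\top}$, $\mY^\circ\mM^\circ$, $\mM^\circ$ and $\mB^\circ\mB^{\circ\top}$ are blocks of $\mR^\circ$, so their norms are at most $K$. Also $|P_{ii}|,|F_{ii}|\le K$ and $t_i\le L^2$. For a fixed vector $\vv$ and matrix $\mC$, independence of the entries gives
\[
\E|\vu^\top\vv|^2\le L^2\|\vv\|^2/n,\qquad \E\big|\vu^\top\mC\vu-\tfrac{t_i}n\tr\mC\big|^2\le CL^4\|\mC\|_F^2/n^2\le CL^4\|\mC\|^2/n .
\]
By Lemma~\ref{lem:det}(ii), $\mR-\mR^\circ$ has rank at most four, so $|\eta-\eta^\circ|$ and $|\nu-\nu^\circ|$ are at most $8K/n$. Hence every single residual $g$ satisfies $\E|g(\mR)|\le CK^3L^2/\sqrt n$.

\emph{Step 3: conclusion.} For each residual $g$ at coordinate $i$, the Lipschitz bound preceding \eqref{eq:lip}, with $\tau\le2L^2$, and \eqref{eq:moment} give
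\[
|g(\overline\mR)|\le\E|g(\mR)|+CK^2L^2\,\E\|\mR-\overline\mR\|_{\{i\}}\le CK^5L^4\sqrt{\log n/n}.
\]
These bounds are deterministic, so $\res_\setI(\overline\mR)\le CK^5L^4\sqrt{|\setI|\log n/n}$. The lemma follows from \eqref{eq:lip} and \eqref{eq:moment}.
\end{proof}

\subsection{All configurations at once}

\begin{lemma}\label{lem:uniform}
Let $\mY'$ satisfy the assumptions of Lemma~\ref{lem:fixed}, with variances $t_i'/n$. With probability at least $1-n^{-2}$, the following holds for every real $\mY$, every $\theta\in\setF$ that is regular for $\mY$, and every nonempty $\setI$ on which $t_i=t_i'$. The defects computed from $\mY$ satisfy
\[
\Big(\sum_{i\in\setI}\delta_i^2\Big)^{1/2}\le C\tau^2\bigg(L^4\sqrt{\frac{|\setI|\log n+D}{n}}+\|\mY-\mY'\|_F\bigg).
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the uniform probability measure on the circle $|z|=\rho$. For every configuration, regular or not, define
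\[
W_\setI(\mY,\theta)=\int K(z)^{-5}\res_\setI\big(\mR(\mY,\theta,z)\big)\,d\sigma(z).
\]

\emph{Union bound.} Choose at most $e^D$ members $\theta_0$ of $\setF$ such that every member is within $n^{-2}$ of one of them. Apply Lemma~\ref{lem:fixed}, Minkowski's integral inequality and Markov's inequality with $q=D+4|\setI|\log n$. For each $\theta_0$ and $\setI$ we get
\[
W_\setI(\mY',\theta_0)\le CL^4\sqrt{(|\setI|\log n+D)/n}
\]
except with probability $e^{-q}$. The total failure probability is at most $\sum_{k\ge1}n^kn^{-4k}\le n^{-2}$.

\emph{Perturbation.} Let $\dist(\theta,\theta_0)\le n^{-2}$. Since $\|\mY'\|^2\le L^2p$, parts (ii) and (iii) of Lemma~\ref{lem:det} give
\[
\|\mR(\mY,\theta)-\mR(\mY',\theta)\|_F\le CK^2\|\mY-\mY'\|_F,\qquad
\|\mR(\mY',\theta)-\mR(\mY',\theta_0)\|_F\le CK^2L^2n^{-1/2}.
\]
Changing the $h_i$ that appear explicitly in \eqref{eq:res} changes $\res_\setI$ by at most $CK^2\tau n^{-3/2}$. By \eqref{eq:lip} and $K\ge1$,
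\[
W_\setI(\mY,\theta)\le W_\setI(\mY',\theta_0)+C\tau\big(L^2n^{-1/2}+\|\mY-\mY'\|_F\big).
\]

\emph{Return to $z=0$.} Now let $\theta$ be regular for $\mY$. By Lemma~\ref{lem:det}(i), each residual $g(z)$ of $\mR(\mY,\theta,z)$ is analytic on $|z|<2\rho$. The mean value property gives
\[
g(0)=\int(1+z/\rho)^{10}g(z)\,d\sigma(z).
\]
Write $z=\rho e^{\mathrm i\phi}$ with $|\phi|<\pi$. Then $d=\rho$ for $|\phi|\le\pi/2$ and $d=\rho|\sin\phi|$ otherwise. In both cases $|1+z/\rho|=2\cos(\phi/2)\le2d/\rho$, so $|1+z/\rho|^{10}\le CK^{-5}$. By the triangle inequality, the value of $\res_\setI$ at $z=0$ is at most $CW_\setI(\mY,\theta)$.

\emph{From residuals to defects.} At $z=0$ we have $\eta\ge0$ and $0\le\nu\le C$. The third residual gives $|P_{ii}-(1+h_it_i\eta)^{-1}|\le\res_i$, which bounds the last term of \eqref{eq:defect}. Both numbers in this difference lie in $[0,1]$, so their squares differ by at most $2\res_i$. Since $\sum_{j\ne i}\tilde J_{ij}^2=F_{ii}-P_{ii}^2$, the fourth residual gives
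\[
\Big|\sum_{j\ne i}\tilde J_{ij}^2-s_i^2\Big|\le(1+2t_i\nu)\res_i .
\]
The first two terms of \eqref{eq:defect} are at most $\res_i$ by definition. So $\delta_i\le C\tau\res_i$, and the lemma follows.
\end{proof}

\subsection{Truncation}

For large $\Lambda$, let $Z^\Lambda_{ij}$ be $Z_{ij}\ind\{|Z_{ij}|\le\Lambda\}$, centered and rescaled to have variance one.

\begin{proof}[Proof of part (b)]
If $|Z_{ij}|\le\kappa$, apply Lemma~\ref{lem:uniform} with $\mY'=\mY$ and $L=\kappa^{3/2}$. Otherwise we may assume that $n$ is large, and we take $\Lambda=\kappa(6\log n)^{1/\alpha}$, so that $\Pr(|Z_{ij}|>\Lambda)\le2n^{-6}$. By Cauchy--Schwarz, truncation changes the mean and the variance by at most $Cn^{-3}$. The matrix $\mY'=\mT^{1/2}\mZ^\Lambda/\sqrt n$ satisfies the assumptions of Lemma~\ref{lem:uniform} with $t_i'=t_i$ and $L=C\Lambda$. With probability at least $1-2\kappa n^{-4}$ no entry is truncated, and then $\|\mY-\mY'\|_F\le C\Lambda n^{-5/2}$. Since $\tau\le1+\kappa$, the lemma gives \eqref{eq:main}.
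\end{proof}

\begin{proof}[Proof of part (c)]
Fix $1\le\tau_0\le\Lambda$. Put $t_i'=t_i\ind\{t_i\le\Lambda\}$ and $Y'_{ik}=\sqrt{t_i'/n}\,Z_{ik}^\Lambda$. Then $L$ can be chosen independently of $n$, and
\[
\frac1n\E\|\mY-\mY'\|_F^2\le\frac\kappa n\sum_it_i\ind\{t_i>\Lambda\}+\frac\kappa n\Big(\sum_it_i\Big)\E(Z_{11}-Z_{11}^\Lambda)^2 .
\]
Uniform integrability implies that $\frac1n\sum_it_i$ is bounded, and $Z^\Lambda_{11}\to Z_{11}$ in mean square. So the upper limit in $n$ of the right side tends to zero as $\Lambda\to\infty$. Apply Lemma~\ref{lem:uniform} to $\setI=\{i:t_i\le\tau_0\}$. With probability at least $1-n^{-2}$, every regular $\theta\in\setF$ satisfies
\[
\frac1n\sum_i\min\{\delta_i,1\}\le\frac{1}{n\tau_0}\sum_it_i+C\tau_0^2\bigg(L^4\sqrt{\frac{\log n}n+\frac D{n^2}}+\frac{\|\mY-\mY'\|_F}{\sqrt n}\bigg).
\]
Apply Markov's inequality to the last term. Then let $n\to\infty$, $\Lambda\to\infty$ and $\tau_0\to\infty$, in that order.
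\end{proof}

\begin{thebibliography}{99}
\bibitem[{arXiv:2612.20896}(2026)]{perceptron2026}
The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896, Appendix A.2, 2026.

\bibitem[Auddy et~al.(2024)]{auddy2024}
A.~Auddy, H.~Zou, K.~Rahnama Rad, and A.~Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. In \emph{AISTATS}, 2024.

\bibitem[Bai and Yin(1993)]{baiyin1993}
Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability}, 21, 1993.

\bibitem[Baston and Nakatsukasa(2022)]{baston2022}
R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.

\bibitem[Bekas et~al.(2007)]{bekas2007}
C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Applied Numerical Mathematics}, 57, 2007.

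\bibitem[Bellec(2025)]{bellec2025}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624, 2025.

\bibitem[Bellec(2026)]{bellec2026}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

\bibitem[Bentkus(2005)]{bentkus2005}
V.~Bentkus. A Lyapunov-type bound in $\reals^d$. \emph{Theory of Probability and Its Applications}, 49, 2005.

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Brailovskaya and van Handel(2024)]{brailovskaya2024}
T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34, 2024.

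\bibitem[Dharangutte and Musco(2023)]{dharangutte2023}
P.~Dharangutte and C.~Musco. A tight analysis of Hutchinson's diagonal estimator. In \emph{Symposium on Simplicity in Algorithms}, 2023.

\bibitem[Fan et~al.(2026)]{fan2026}
Z.~Fan, R.~Ma, E.~Paquette, and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

\bibitem[Guionnet and Zeitouni(2000)]{guionnet2000}
A.~Guionnet and O.~Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electronic Communications in Probability}, 5, 2000.

\bibitem[Hallman et~al.(2023)]{hallman2023}
E.~Hallman, I.~C.~F. Ipsen, and A.~K. Saibaba. Monte Carlo methods for estimating the diagonal of a real symmetric matrix. \emph{SIAM Journal on Matrix Analysis and Applications}, 44, 2023.

\bibitem[Knowles and Yin(2017)]{knowles2017}
A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probability Theory and Related Fields}, 169, 2017.

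\bibitem[Lin et~al.(2026)]{lin2026}
H.~Lin, S.~Liu, A.~Maleki, V.~Mirrokni, C.~Shang, D.~P. Woodruff, H.~Yang, and W.~Zhang. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.

\bibitem[Louart(2022)]{louart2022}
C.~Louart. Sharp bounds for the concentration of the resolvent in convex concentration settings. arXiv:2201.00284, 2022.

\bibitem[Meckes and Szarek(2012)]{meckes2012}
M.~W. Meckes and S.~J. Szarek. Concentration for noncommutative polynomials in random matrices. \emph{Proceedings of the American Mathematical Society}, 140, 2012.

\bibitem[Nobel et~al.(2024)]{nobel2024}
P.~T. Nobel, D.~LeJeune, and E.~J. Cand\`es. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

\bibitem[Rahnama Rad and Maleki(2020)]{rad2020}
K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society, Series B}, 82, 2020.

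\bibitem[Rai\v{c}(2019)]{raic2019}
M.~Rai\v{c}. A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli}, 25, 2019.

\bibitem[Subag(2021)]{subag2021}
E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Communications on Pure and Applied Mathematics}, 74, 2021.

\bibitem[Xu et~al.(2021)]{xu2021}
J.~Xu, A.~Maleki, K.~Rahnama Rad, and D.~Hsu. Consistent risk estimation in moderately high-dimensional linear regression. \emph{IEEE Transactions on Information Theory}, 67, 2021.
\end{thebibliography}

\end{document}
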